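# Estimating Correlation Clustering Cost without Additive Error: Tight Streaming Bounds for Few Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi, Shah and Wang showed how to estimate the optimal correlation clustering cost of an $n$-vertex graph stream in polylogarithmic space, at the price of an additive error $\delta n^2$. This error hides the cost of exactly those graphs that cluster well, and removing it takes $\Omega(n)$ space in general. We show that the barrier disappears when there are few clusters, and we determine what replaces it.

For constant $\varepsilon$, three passes and $\widetilde O(\sqrt{nk})$ bits give a $(1+\varepsilon)$-approximation of the best cost with at most $k$ clusters, on every graph. Two passes suffice for constant $k$. If some optimal clustering has only clusters of size at least $s$, then $\widetilde O(n/s)$ bits suffice in three passes. This is polylogarithmic for clusters of linear size. For $k\ge3$ and $s\le n/9$, both bounds are optimal up to polylogarithmic factors, for any constant number of passes and any constant approximation ratio. Optimality holds in dynamic streams and in insertion-only streams of positive edges.

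For a single pass we find a sharp threshold. Suppose an optimal clustering has $k\ge3$ clusters of linear sizes $n_1\ge\dots\ge n_k$. Then polylogarithmic space achieves the ratio $(1+\varepsilon)n_2/n_k$, whereas beating $n_2/n_k$ by a constant factor takes $\Omega(n)$ bits. Our algorithms may use time exponential in their space.

## 1 Introduction

In correlation clustering [BBC04], every pair of $n$ vertices carries a $(+)$ or a $(-)$ label. A partition of the vertices pays one unit for each $(+)$ pair it separates and each $(-)$ pair it keeps together. We write $\mathsf{OPT}$ for the least possible cost, and $\mathsf{OPT}_k$ for the least cost with at most $k$ clusters [GG06].

The streaming complexity of the problem is well understood when memory is nearly linear in $n$. One pass and $\widetilde O(n/\varepsilon^2)$ bits suffice to find a $(1+\varepsilon)$-approximate clustering in exponential time [BCMT23]. Linear space is needed even to approximate the *value* $\mathsf{OPT}$ within any factor [ACG+15].

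Assadi, Shah and Wang [ASW23] asked how well this value can be estimated in much smaller space. They gave single-pass algorithms with a constant multiplicative factor and additive error $\delta n^2$, together with lower bounds supporting the need for an additive term. They also noted that their algorithms cannot distinguish between instances that all cluster well. For example, three large clusters with $n$ wrong labels look the same to them as three large clusters with $n^{3/2}$ wrong labels. This suggests the following question.

> *How much space does a **purely multiplicative** estimate of the cost need when the clusters are few or large?*

We know of no earlier $o(n)$-space multiplicative approximation of $\mathsf{OPT}_k$ in arbitrary-order edge streams for any $k\ge3$. For two clusters, [AAD+23] test whether the cost is zero in logarithmic space, and [LNSW26] evaluate a fixed clustering of a weighted instance in $\widetilde O(n/\varepsilon)$ space. In the incomparable node-arrival model, [LVZ26] obtain a constant factor with additive error $n^{a}$ in $\widetilde O(n^{1-a/4})$ space and constantly many passes. They also prove that removing the additive error there takes linear space.

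### 1.1 Our Contributions

An $\alpha$-approximation of a quantity $x$ is a number in $[x,\alpha x]$. In this subsection $\varepsilon>0$ is constant. All our algorithms work in dynamic streams and succeed with high probability. Their post-processing uses exhaustive search within the stated space.

> **Result 1.** For every $k$, three passes and $\widetilde O(\sqrt{nk})$ bits give a $(1+\varepsilon)$-approximation of $\mathsf{OPT}_k$ on every graph. If some optimal solution has only clusters of size at least a given $s$, then $\widetilde O(n/s)$ bits suffice. For constant $k$, both bounds hold with two passes.

Taking $k=n$, the second bound applies to $\mathsf{OPT}$ itself. The underlying Theorem 1 also holds without a promise. In $\widetilde O(1/\delta)$ space, its error is $O(\varepsilon)$ times the least cost of a clustering whose clusters all have at least $\delta n$ vertices. Merging small clusters shows that this cost is at most $\mathsf{OPT}+O(\delta n^2)$. It can be far smaller, as with planted clusters of linear size and little noise.

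> **Result 2.** Let $k\ge3$ and $ks\le n/3$. In dynamic streams, or insertion-only streams of $(+)$ edges, any constant-pass constant-factor approximation of $\mathsf{OPT}$ or $\mathsf{OPT}_k$ needs $\Omega(\min\{\sqrt{nk},\,n/s\})$ bits. This holds even if every optimal clustering has at most $k$ clusters, each of size at least $s$.

For insertion-only streams that also list the $(-)$ edges, we prove $\Omega(\min\{\sqrt n,\,n/s\})$. This is tight for constant $k$ and for $s\ge\sqrt n$. We do not determine the dependence on growing $k$ in that model.

In a single pass, the achievable accuracy is governed by the ratio of the second-largest cluster to the smallest.

> **Result 3.** Let $k\ge3$, and suppose an optimal solution for $\mathsf{OPT}_k$ has cluster sizes $n_1\ge\dots\ge n_k\ge n/r$ for a given $r$. Then one pass and $\mathrm{poly}(r,\log n)$ bits give a $(1+\varepsilon)n_2/n_k$-approximation of $\mathsf{OPT}_k$.

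> **Result 4.** For $k\ge3$ and any sizes $n_1\ge\dots\ge n_k\ge2$, a single-pass approximation with ratio below $n_2/n_k$ needs $\Omega(n_k)$ bits. This holds even if an optimal clustering is promised to have these sizes up to $\pm1$.

Consequently, for every constant $k\ge3$, approximating $\mathsf{OPT}_k$ takes $\widetilde\Theta(n)$ bits in one pass and $\widetilde\Theta(\sqrt n)$ bits in any constant number of passes from two onward. This holds in all three stream models.

### 1.2 Our Techniques

**Upper bound of Result 1.** Suppose a clustering with $k$ clusters costs $\widetilde O(n)$. We show that all but $\widetilde O(\sqrt{nk})$ vertices lie in large sets of near-twins, called *atoms*, which no optimal solution splits. The atoms are too large to store. However, a suitable linear combination of sampled adjacency rows equals $1$ precisely on their union, so sparse recovery lists all the remaining vertices. A final pass optimizes over the contracted instance and evaluates the chosen clustering.

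Atoms are related to critical cliques [Guo09] and to preclustering [CLLN23]. We locate them using the neighborhood comparison of [CLM+21, AW22, ASW23]. The square root of the product of cost and cluster count also governs the exact algorithm of [FKP+14].

To handle larger costs, we sample vertices until the cost is nearly linear in the sample size. Vertex sampling has been analyzed for Max-Cut and related problems [BDV18, BK26, BW26], but we need a bound relative to the disagreement cost. We also need limited independence, since the sample is too large to store. Appendix A proves such a bound. Its comparison step is the quadratic case of the comparison principle of [BW26].

**Upper bound of Result 3.** One pass already reveals the vertices outside the atoms. For each of them, it also reveals how its row deviates from a sum of cluster indicators, and how many indicators occur in that sum. It need not reveal which ones occur. We show that this ambiguity changes the cost by a factor of at most $n_2/n_k$.

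**Lower bounds.** Small clusters can hide a set-disjointness instance of size $\Theta(\sqrt{nk})$ at low cost, while a single vertex attached to two large clusters costs $\Omega(n)$. The single-pass bound encodes INDEX in the ambiguity described above.

## 2 Preliminaries

### 2.1 Notation

Let $G$ be a labeled complete graph on $V=[n]$. The set $N[v]$ consists of $v$ and its $(+)$ neighbors. Its indicator vector $a_v$ is row $v$ of a symmetric matrix $A$. Matrix norms and inner products are Frobenius.

For a clustering $\mathcal C$, let $\mathcal C(v)$ be the cluster of $v$, and let $D_{\mathcal C}(v)=N[v]\triangle\mathcal C(v)$. Then
$$\mathsf{cost}(\mathcal C)=\frac12\sum_v|D_{\mathcal C}(v)|=\frac12\Big\|A-\sum_{C\in\mathcal C}\mathbf 1_C\mathbf 1_C^\top\Big\|^2. \tag{1}$$

We fix an even integer $\lambda\approx c\log n$, where $c$ is a large constant, and a prime field $\mathbb F$ of size $n^{\Theta(c)}$. "With high probability" (w.h.p.) means with failure probability $n^{-\Omega(c)}$. The notation $O^*$ hides factors polynomial in $\log n$ and $1/\varepsilon$. We assume that $\varepsilon$ is below a small absolute constant. We also assume $\varepsilon\ge1/n$, since otherwise the whole graph can be stored.

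### 2.2 Problem Definition

A *$k$-clustering* has at most $k$ clusters. Our task is to estimate the least cost $\mathsf{OPT}_k$ of a $k$-clustering. One parameter captures both the number and the size of the clusters.

**Definition 1.** Let $\sigma\ge1$. In a clustering of $n$ vertices, a cluster is *large* if it has at least $n/\sigma$ vertices, and *small* otherwise. The clustering is *$\sigma$-coarse* if its small clusters contain at most $\sigma$ vertices in total.

Every $k$-clustering is $\sqrt{nk}$-coarse. A clustering with all sizes at least $s$ is $(n/s)$-coarse. Increasing $\sigma$ preserves coarseness.

### 2.3 The Streaming Model

A *labeled* insertion-only stream lists every pair once, with its label. A *positive* insertion-only stream lists only the $(+)$ pairs. A *dynamic* stream has polynomial length and may also delete labels. The order is arbitrary. Our algorithms use only the updates to $(+)$ edges, so they work in all three models. A positive stream can be simulated by a dynamic one that first labels every pair $(-)$.

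### 2.4 Standard Technical Tools

Besides the Chernoff and Hoeffding bounds, we use the following facts.

**Proposition 2.1** (from [BR94]). *Let $a\ge4$ be even, and let $X$ be a sum of $a$-wise independent variables in $[0,b]$. For $0<\gamma\le1$, with probability at least $1-8\cdot2^{-a}$,*
$$|X-\mathbb EX|\le\gamma\,\mathbb EX+3ab/\gamma.$$

**Proposition 2.2** (product sketch [AMS99, IM08, BCL+10]). *Let $x,y$ be independent vectors of 4-wise independent random signs. For fixed matrices $M,M'$, the product $(x^\top My)(x^\top M'y)$ has mean $\langle M,M'\rangle$ and second moment at most $9\|M\|^2\|M'\|^2$. Hence $O(\lambda/\gamma^2)$ independent copies estimate $\langle M,M'\rangle$ within $\gamma\|M\|\|M'\|$ w.h.p. The same holds for vectors.*

We call $\gamma$ the *accuracy*. The sketch of a vector $z$ stores $x^\top z$ and $y^\top z$, so the sketches of $z$ and $z'$ determine that of $zz'^\top$.

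**Proposition 2.3** (sparse recovery). *There is a linear sketch of $O(q)$ field elements that recovers $z\in\mathbb F^n$ if $z$ has at most $q$ nonzero entries, and otherwise reports failure w.h.p.*

One can use $2q$ Vandermonde measurements and a polynomial fingerprint.

**Proposition 2.4** (cut sparsifier [KLM+17]). *One dynamic pass and $O^*(m)$ bits suffice to approximate all cuts of an $m$-vertex graph within $1\pm\varepsilon$, with probability at least $0.999$.*

**Proposition 2.5** ([Raz92, KNR99]). *With error at most $1/3$, deciding whether Alice's and Bob's subsets of $[w]$ intersect needs $\Omega(w)$ bits of communication, even if they share at most one element. In INDEX, Bob must recover a specified bit of Alice's $w$-bit string from one message; this also needs $\Omega(w)$ bits.*

## 3 An Algorithm based on Contracting Near-Twins

This section proves the following theorem.

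**Theorem 1.** *Given $k,\sigma,\varepsilon$, a three-pass dynamic streaming algorithm using $O^*(\sigma)$ bits outputs $Z$ such that, for every $\sigma$-coarse clustering $\mathcal P$ of $G$, w.h.p.*
$$|Z-\mathsf{OPT}_k|\le\varepsilon\,(\mathsf{OPT}_k+\mathsf{cost}(\mathcal P)).$$
*Given also $\kappa$, two passes and $O^*(\kappa\sigma)$ bits achieve this guarantee for every such $\mathcal P$ with at most $\kappa$ clusters.*

The algorithm does not know $\mathcal P$. Result 1 follows by taking $\mathcal P$ optimal, dividing $Z$ by $1-2\varepsilon$, and rescaling $\varepsilon$.

Section 3.1 reduces the problem to instances of nearly linear cost. Section 3.2 finds the atoms of such an instance, and Section 3.3 completes the algorithm.

### 3.1 Reducing to Nearly Linear Cost

We defer the proof of the next lemma to Appendix A.

**Lemma 3.1.** *There is $\Lambda=O^*(1)$, with $\Lambda\ge300\lambda/\varepsilon^2$, such that the following holds. Let $\mathcal P$ be a $\sigma$-coarse clustering of $G$, and let $p=2^{-j}\ge\Lambda/n$. Let $S$ contain each vertex with probability $p$, $\lceil\sigma\Lambda\rceil$-wise independently. Then w.h.p.*
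$$\mathsf{OPT}_k(G)\le(1+\varepsilon)p^{-2}\,\mathsf{OPT}_k(G[S])+\varepsilon\,\mathsf{cost}(\mathcal P)+\Lambda n/p.$$

Such a set $S$ is described by a hash function of $O^*(\sigma)$ bits.

Call an estimator *sound* if, on every graph $H$ with at most $n$ vertices, its output is w.h.p. at least $\mathsf{OPT}_k(H)$. The output $\infty$ is allowed. Our estimators output $\infty$ whenever sparse recovery fails. They also do so if a stored sample exceeds twice its expected size plus $\lambda$, which has negligible probability.

> **Algorithm 1. Running a sound estimator at all sampling rates**
>
> **Pre-Processing:** For $p=1$ and every $p=2^{-j}\ge\Lambda/n$, draw $\lambda$ independent sets $S$ as in Lemma 3.1.
>
> **During the Stream:** Run the estimator on each $G[S]$, obtaining $Z_S$.
>
> **Post-Processing:** Output the minimum of $(1+\varepsilon)p^{-2}Z_S+\eta_p$, where $\eta_1=0$ and $\eta_p=\Lambda n/p$ for $p<1$.

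**Lemma 3.2.** *Let $\mathcal P$ be $\sigma$-coarse, $\Gamma=\mathsf{OPT}_k(G)+\mathsf{cost}(\mathcal P)$, and $L=400\Lambda/\varepsilon$. The output of Algorithm 1 is w.h.p. at least $\mathsf{OPT}_k(G)-\varepsilon\Gamma$. Moreover, one of its rates $p$ has $\eta_p\le\varepsilon\Gamma$, and a sample at this rate satisfies all of the following with probability at least $0.97$:*

1. *$\mathsf{OPT}_k(G[S])\le p^2(\mathsf{OPT}_k(G)+\varepsilon\Gamma)$.*
2. *$\mathsf{cost}(\mathcal P|_S)\le100p^2\Gamma\le L|S|$.*
3. *$|S|=(1\pm\varepsilon)pn$. Also, either $|S|\le2\sigma\Lambda$, or $|C\cap S|=(1\pm\varepsilon)p|C|$ for every large $C\in\mathcal P$.*

*Proof.* The first assertion follows from soundness and Lemma 3.1.

If $\varepsilon\Gamma<\Lambda n$, take $p=1$; all conditions then hold. Otherwise take the smallest $p=2^{-j}$ with $\Lambda n/p\le\varepsilon\Gamma$. Since $\Gamma\le n^2$, we have $p\ge\Lambda/n$. By minimality, $p\Gamma<2\Lambda n/\varepsilon$.

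Proposition 2.1 gives item 3, according to whether $pn<\sigma\Lambda$ or not. Markov's inequality and the bound on $p\Gamma$ give item 2.

For item 1, restrict an optimal $k$-clustering of $G$ to $S$ and multiply its cost by $p^{-2}$. The mean is $\mathsf{OPT}_k(G)$. Only disagreements sharing a vertex are correlated, so the variance is at most
$$\Gamma/p^2+2n\Gamma/p\le3n\Gamma/p\le\varepsilon^2\Gamma^2/100.$$
Chebyshev's inequality finishes the proof. ∎

It remains to build an estimator for low-cost instances. From now on $H$ has $n'\le n$ vertices, and $N[v]$ and $A$ refer to $H$.

**Lemma 3.3.** *Given $k,\sigma,\varepsilon$ and $L\ge1$, there is a sound three-pass estimator using $O^*(L\sigma)$ bits with the following property. If $H$ has a $\sigma$-coarse clustering $\mathcal P$ of cost at most $Ln'$, its output is at most $(1+O(\varepsilon))\mathsf{OPT}_k(H)$ with probability at least $0.9$. If $\mathcal P$ has at most a given number $\kappa$ of clusters, two passes and $O^*(L^2\kappa\sigma)$ bits suffice.*

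### 3.2 Sketching Tools for Atoms

**Definition 2.** A set $K$ is *tight* if $K\subseteq N[u]$ for some $u\in K$, and $|N[v]\triangle N[w]|\le|K|/20$ for all $v,w\in K$.

**Lemma 3.4.** *For every $k$, each optimal $k$-clustering keeps each tight set in one cluster.*

*Proof.* Suppose $\mathcal C$ separates $x>0$ unordered pairs of a tight set $K$. Choose $u\in K$ uniformly and move all of $K$ into $\mathcal C(u)$. This does not increase the number of clusters.

Put $g_v(C)=|(N[v]\triangle C)\setminus K|$. The expected change in cost on pairs with one endpoint in $K$ is
$$\frac1{|K|}\sum_{u,v}\big(g_v(\mathcal C(u))-g_v(\mathcal C(v))\big)=\frac1{|K|}\sum_{u,v}\big(g_v(\mathcal C(u))-g_u(\mathcal C(u))\big)\le\frac{x}{10}.$$
Here both sums range over the $2x$ ordered separated pairs of $K$.

Each vertex outside the largest part of $K$ belongs to at least $|K|/2$ separated pairs. So there are at most $4x/|K|$ such vertices, and every separated pair contains one. By tightness, each has at most $|K|/20$ negative pairs in $K$. Thus at most $x/5$ separated pairs are negative, and the cost inside $K$ falls by at least $3x/5$. The total expected change is negative, so $\mathcal C$ is not optimal. ∎

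For a vertex sample $T$ and $U\subseteq T$, define
$$K(U)=\{v:N[v]\cap T=U\}.$$
The next lemma lets us list the vertices outside several such sets without listing the sets themselves.

**Lemma 3.5.** *Let $U_1,\dots,U_h\subseteq T$ be disjoint and nonempty, and let $Q$ be the complement of $\bigcup_iK(U_i)$. Choose $\xi\in\mathbb F^T$ uniformly subject to $\sum_{u\in U_i}\xi_u=1$ for all $i$. Then w.h.p. the support of $z=\sum_{u\in T}\xi_ua_u-\mathbf 1$ is exactly $Q$.*

*Proof.* If $N[v]\cap T$ is a union of $j$ of the sets $U_i$, then $z_v=j-1$. This vanishes exactly when $j=1$. Otherwise the indicator of $N[v]\cap T$ lies outside the span of the vectors $\mathbf 1_{U_i}$, so $z_v$ is uniform in $\mathbb F$. Take a union bound over $v$. ∎

Set $t=n'/(3\sigma)$ and $q=\lceil14000L\sigma\lambda\rceil$. If $t<\lambda$, then $n'\le q$. In that case we use no atoms, let $Q=V(H)$, and proceed to Section 3.3. Otherwise we run the following pass.

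> **Algorithm 2. Finding the atoms**
>
> **Pre-Processing:** Draw independent vertex samples $T,T'$, each at rate $\theta=\lambda/t$.
>
> **During the Stream:**
> 1. For $u\in T$, keep $|N[u]|$ and a sketch of $a_u$ with accuracy $1/4$.
> 2. For $v\in T\cup T'$, keep a fingerprint of $N[v]\cap T$, using one common random linear form on $\mathbb F^T$.
>
> **Post-Processing:**
> 1. Link $u,u'\in T$ if the estimate of $|N[u]\triangle N[u']|$ is at most $\frac12\max\{|N[u]|,|N[u']|\}$. Call the connected components *groups*.
> 2. Keep a group $U$ if $K(U)$ contains a vertex of $U$ and at least $\lambda$ vertices of $T'$. Test membership with the fingerprints.

Let $U_1,\dots,U_h$ be the kept groups. The *atoms* are the sets $K_i=K(U_i)$, and $Q$ is the set of all other vertices. Fix a *pivot* $u_i\in U_i\cap K_i$ for each $i$. Since the groups are disjoint,
$$K_i=N[u_i]\setminus Q. \tag{2}$$

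**Claim 3.6.** *W.h.p. every atom is tight and has at least $t/2$ vertices.*

*Proof.* Given $T$, the Chernoff bound shows that each $K(U)$ of size below $t/2$ has fewer than $\lambda$ vertices in $T'$. Also, w.h.p. $T$ meets every set $N[v]\triangle N[w]$ of size at least $t/40$. For $v,w$ in the same atom, $T$ misses this set. Together with (2), this gives tightness. ∎

**Claim 3.7.** *Under the hypothesis of Lemma 3.3, with probability at least $0.95$, we have $|Q|\le q$ and $h\le|\mathcal P|+2q/t$.*

*Proof.* Write $D=D_{\mathcal P}$. Let $\nu$ count the ordered pairs $(u,v)$ with $u\in T$ and $v\in D(u)$, and call each such $v$ *marked*. Then
$$\mathbb E\nu=2\theta\,\mathsf{cost}(\mathcal P)\le6L\sigma\lambda.$$
An unmarked vertex $v$ satisfies $N[v]\cap T=\mathcal P(v)\cap T$.

Call $C\in\mathcal P$ *spoiled* if more than $|C|/10$ of the counted pairs have an endpoint in $C$. Spoiled clusters have total size at most $20\nu$.

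Order each cluster at random, and call $C$ *unlucky* if the first vertex of $T\cap C$ exists and is marked. A given $u\in C$ is first with probability at most $1/|C|$. Conditioned on this, it is marked with probability at most $\theta|D(u)|$. So the expected total size of unlucky clusters is at most $\mathbb E\nu$. With probability at least $0.98$, both this total and $\nu$ are at most $600L\sigma\lambda$.

Consider a large cluster $C$ that is neither spoiled nor unlucky. It has at least $3t$ vertices, so w.h.p. it meets $T$. Let $u\in T\cap C$ and $u'\in T$, and put $d=\max\{|N[u]|,|N[u']|\}\ge0.9|C|$.

- If $u'\in C$, then $|N[u]\triangle N[u']|\le0.2|C|\le2d/9$.
- If $u'\notin C$, then $|N[u]\cap N[u']|\le0.2|C|$, so $|N[u]\triangle N[u']|\ge7d/9$.

Hence $T\cap C$ is a group. The set $K(T\cap C)$ contains all unmarked vertices of $C$. There are at least $2t$ of these, and one lies in $T\cap C$. So w.h.p. the group is kept.

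Every vertex of $Q$ is therefore marked or lies in a small, spoiled or unlucky cluster. Thus $|Q|\le\sigma+21\nu+600L\sigma\lambda\le q$.

An atom containing an unmarked vertex has group $T\cap C$ for some $C\in\mathcal P$. By Claim 3.6, there are at most $2\nu/t$ other atoms. ∎

**Recovering $Q$ in a second pass.** Draw $\xi$ as in Lemma 3.5 and apply $q$-sparse recovery to $z$. This takes $O^*(q)$ bits.

**Recovering $Q$ within the first pass.** Suppose $|\mathcal P|\le\kappa$. At the outset, replace $\sigma$ by $\min\{\sigma,\sqrt{\kappa n'}\}$; the clustering $\mathcal P$ remains $\sigma$-coarse. Claim 3.7 then bounds $h$ by some $h_0=O(L\kappa\lambda)$, and we output $\infty$ if $h>h_0$.

Before the pass, draw independent uniform vectors $\xi^0,\dots,\xi^{h_0}\in\mathbb F^T$. Keep a sparse-recovery sketch of $\sum_u\xi^j_ua_u$ for each $j$, using the same linear map for all $j$. After the pass, define $\Phi:\mathbb F^T\to\mathbb F^h$ by $\Phi(\xi)_i=\sum_{u\in U_i}\xi_u$. The vectors $\Phi(\xi^1),\dots,\Phi(\xi^h)$ are independent and uniform, so w.h.p. they form a basis. There is then a unique vector
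$$\xi=\xi^0+\sum_{j=1}^h\beta_j\xi^j\quad\text{with}\quad\Phi(\xi)=\mathbf 1.$$
The map $\xi^0\mapsto\xi$ is an affine surjection onto $\Phi^{-1}(\mathbf 1)$, so $\xi$ has the distribution required by Lemma 3.5. Linearity gives the sketch of $z$. The space is $O^*(h_0q)=O^*(L^2\kappa\sigma)$.

### 3.3 The Contraction-based Algorithm

A *unit* is an atom or a single vertex of $Q$. A *unit clustering* is a $k$-clustering that splits no unit. It can be stored in $O^*(q)$ bits, since $h\le|T|$.

> **Algorithm 3. The last pass**
>
> **Pre-Processing:** Let $w=\max\{1,\lfloor\varepsilon^2t/\lambda\rfloor\}$, and sample $R\subseteq V(H)\setminus Q$ at rate $1/w$. Give weight $1$ to vertices of $Q$ and weight $w$ to vertices of $R$. The weight of a pair is the product of its vertex weights.
>
> **During the Stream:**
> 1. For $v\in R$, keep $\sum_i iA_{v,u_i}$, which by (2) names the atom of $v$.
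> 2. Keep a cut sparsifier of the weighted $(+)$ graph on $Q\cup R$, treating its three possible edge weights separately.
> 3. Keep product sketches, with accuracy $\varepsilon$, of $A$ and of each $\mathbf 1_{K_i}$, using (2).
>
> **Post-Processing:** Let $\widehat{\mathsf{cost}}$ be the weighted cost on $Q\cup R$. Find the unit clustering $\mathcal C$ minimizing the sparsifier's estimate of $\widehat{\mathsf{cost}}$. Estimate $\mathsf{cost}(\mathcal C)$ from (1) and the product sketches, and output $1+2\varepsilon$ times this estimate.

The space is $O^*(q)$. The product sketches are independent of $\mathcal C$, so w.h.p. the output lies between $\mathsf{cost}(\mathcal C)$ and $(1+O(\varepsilon))\mathsf{cost}(\mathcal C)$. In particular, the estimator is sound.

As in [BCMT23], $\widehat{\mathsf{cost}}$ equals the weight of all pairs within clusters, minus the total $(+)$ weight, plus twice the $(+)$ weight between clusters. We know the first two terms exactly, using one extra counter. The last term is the sum of the cuts around the clusters and is at most $2\,\widehat{\mathsf{cost}}$. So the sparsifier estimates $\widehat{\mathsf{cost}}$ within $1\pm2\varepsilon$ for all clusterings simultaneously.

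**Claim 3.8.** *Given the event of Claim 3.6, $\mathsf{cost}(\mathcal C)\le(1+O(\varepsilon))\mathsf{OPT}_k(H)$ with probability at least $0.98$.*

*Proof.* For distinct units $K,K'$, let
$$g(K,K')=\sum_{v\in K,\,v'\in K'}(1-2A_{vv'}),$$
and let $\widehat g(K,K')$ be the corresponding weighted sum on $Q\cup R$. W.h.p., for all pairs of units,
$$|\widehat g(K,K')-g(K,K')|\le O(\varepsilon)|K||K'|. \tag{3}$$

To see this, note that sampling is exact on $Q$ and when $w=1$. Otherwise, every atom has at least $w\lambda/(2\varepsilon^2)$ vertices. For each fixed $v$, the Chernoff bound then shows that sampling $K'$ changes the sum over $K'$ by at most $\varepsilon|K'|$. The sample of $K$ has weight at most $2|K|$. A second application, to the terms $g(\{v\},K')\in[-|K'|,|K'|]$, bounds the effect of sampling $K$ by $\varepsilon|K||K'|$.

Fix an optimal $k$-clustering $\mathcal C^*$. By Lemma 3.4, it is a unit clustering. Since $\mathbb E\,\widehat{\mathsf{cost}}(\mathcal C^*)=\mathsf{cost}(\mathcal C^*)$, Markov's inequality gives $\widehat{\mathsf{cost}}(\mathcal C^*)\le100\,\mathsf{cost}(\mathcal C^*)$ with probability at least $0.99$. If the sparsifiers also succeed,
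$$\widehat{\mathsf{cost}}(\mathcal C)-\widehat{\mathsf{cost}}(\mathcal C^*)\le O(\varepsilon)\,\mathsf{cost}(\mathcal C^*).$$

The left side is a signed sum of $\widehat g$ over the pairs of units joined by exactly one of $\mathcal C,\mathcal C^*$. The difference of the true costs is the same signed sum of $g$. Every vertex pair involved is a disagreement of one of the two clusterings. Hence (3) gives
$$\mathsf{cost}(\mathcal C)-\mathsf{cost}(\mathcal C^*)\le O(\varepsilon)\big(\mathsf{cost}(\mathcal C)+\mathsf{cost}(\mathcal C^*)\big).$$
Rearranging proves the claim. ∎

Claims 3.6 to 3.8 prove Lemma 3.3.

**Finalizing the proof of Theorem 1.** Run Algorithm 1 with the estimator of Lemma 3.3, giving the estimator coarseness parameter $2\sigma\Lambda$ and $L=400\Lambda/\varepsilon$. The space bounds follow, and Lemma 3.2 gives the lower bound on $Z$.

Consider the rate supplied by Lemma 3.2. Item 3 makes $\mathcal P|_S$ a $2\sigma\Lambda$-coarse clustering, and item 2 bounds its cost by $L|S|$. By Lemma 3.3 and item 1, each trial at this rate has probability at least $0.8$ of producing a value at most $\mathsf{OPT}_k(G)+O(\varepsilon)\Gamma$. W.h.p. one of the $\lambda$ trials does so. Rescaling $\varepsilon$ completes the proof. ∎

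## 4 A Single-Pass Algorithm based on Residual Sketches

We now determine what can be done without the last pass.

**Theorem 2.** *Given $3\le k\le r$ and $\varepsilon$, there is a single-pass dynamic streaming algorithm using $\mathrm{poly}(r,\log n,1/\varepsilon)$ bits with the following guarantee. If some optimal $k$-clustering has sizes $n_1\ge\dots\ge n_k\ge n/r$, it outputs a $(1+\varepsilon)n_2/n_k$-approximation of $\mathsf{OPT}_k$ w.h.p.*

### 4.1 The Cost of an Ambiguous Vertex

Fix numbers $d_1\ge\dots\ge d_k>0$, and for $f\in[0,1]^k$ define
$$\varphi(f)=\min_j\Big((1-f_j)d_j+\sum_{i\ne j}f_id_i\Big).$$
This is the least cost of placing a vertex that is adjacent to an $f_i$ fraction of a cluster of size $d_i$, for each $i$.

**Lemma 4.1.** *Let $I,J\subseteq[k]$ be disjoint and of equal size. Suppose $f$ is $1$ on $I$ and $0$ on $J$, $f'$ is $0$ on $I$ and $1$ on $J$, and they agree elsewhere. Then $\varphi(f')\le(d_2/d_k)\varphi(f)$.*

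*Proof.* We may assume $a=|I|\ge1$. Put $x=\sum_{i\notin I\cup J}f_id_i$, and let $j$ attain $\varphi(f)$. Choosing the smallest index in $J$ shows that
$$\varphi(f')\le(a-1)d_2+x. \tag{4}$$
If $j\in I\cup J$, then $\varphi(f)\ge(a-1)d_k+x$, and we are done.

Otherwise put $x'=x+(1-2f_j)d_j\ge0$, so that $\varphi(f)\ge ad_k+x'$. It suffices to show $\varphi(f')\le ad_2+x'$. If $1\notin J$, this follows by choosing $j$ for $f'$. If $1\in J$, then $d_j\le d_2$, so $x\le x'+d_2$ and it follows from (4). ∎

### 4.2 The Residual-based Algorithm

**Lemma 4.2.** *Given $3\le k\le r$, $L\ge1$ and $\varepsilon$, there is a sound single-pass estimator using $\mathrm{poly}(r,L,\log n,1/\varepsilon)$ bits with the following property. Suppose $H$ has a clustering of cost $\Delta\le Ln'$ with sizes $n'_1\ge\dots\ge n'_k\ge n'/r$. Then, with probability at least $0.9$, the output is at most*
$$(n'_2/n'_k)\big(\mathsf{OPT}_k(H)+O(\varepsilon)\Delta\big).$$

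Set $m=r\lambda$, $q=\lceil200mL\rceil$ and $\gamma=\varepsilon/(200m)$. Let $n_0$ be a sufficiently large polynomial in $r,L,\lambda,1/\varepsilon$. If $n'\le n_0$, store $H$ and output $\mathsf{OPT}_k(H)$ exactly. Otherwise we may assume
$$n'\ge100m^2L\qquad\text{and}\qquad\gamma n'\ge8rkq. \tag{5}$$

> **Algorithm 4. The single-pass estimator**
>
> **Pre-Processing:** Sample $T$ at rate $m/n'$.
>
> **During the Stream:** Store $H[T]$. For $u\in T$, keep $|N[u]|$ and a $q$-sparse-recovery sketch of $a_u$. Keep product sketches of $A$ and of these rows, with accuracy $\gamma/(20rk\sqrt q)$. Also keep the bucketed sketches described in Claim 4.3.
>
> **Post-Processing:**
> 1. Output $\infty$ unless the $(+)$ graph on $T$ consists of exactly $k$ disjoint cliques $U_1,\dots,U_k$. Choose $u_i\in U_i$, let $d_i=|N[u_i]|$, and number them so that $d_1\ge\dots\ge d_k$.
> 2. Let $K_i=K(U_i)$, and recover the set $Q$ of remaining vertices by Lemma 3.5. Recover also $\sum_ia_{u_i}-\mathbf 1$, which is supported on $Q$. This gives $j_v=\sum_iA_{v,u_i}$ for every $v\in Q$.
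> 3. Let $M=A-\sum_ia_{u_i}a_{u_i}^\top$. Output $\infty$ if $d_k<n'/(2r)$ or the estimate of $\|M\|^2$ exceeds $10k^2qn'$.
> 4. For $v\in Q$, let $y_{v,i}$ be the estimate of $\langle M,\mathbf 1_{\{v\}}a_{u_i}^\top\rangle/d_i$. Consider each $b\in\{0,1\}^k$ with $j_v$ ones for which $b+y_v\in[-\gamma,1+\gamma]^k$. Clip $b+y_v$ to $[0,1]^k$ and call the result a *candidate*. Let $\varphi_v$ be the maximum of $\varphi$ over the candidates.
> 5. Obtain $Z_0$ from Claim 4.3, and output $Z_0+\sum_{v\in Q}(\varphi_v+3\gamma n')$.

The next two claims assume only that the checks in steps 1 to 3 pass. Equation (2) holds here as well. Let $\mathsf{cost}_0$ be the cost of the clustering $K_1,\dots,K_k$ of $H-Q$.

**Claim 4.3.** *In one pass and $O^*(\mathrm{poly}(q))$ bits, we can w.h.p. obtain $Z_0$ with $\mathsf{cost}_0\le Z_0\le(1+O(\varepsilon))\mathsf{cost}_0$.*

*Proof.* By (1) and (2), deleting the rows and columns of $Q$ from $M$ leaves squared norm $2\,\mathsf{cost}_0$.

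Hash the vertices pairwise independently into $\Theta(q/\varepsilon)$ buckets, using at least $20q/\varepsilon$. With accuracy $\varepsilon$ and common sign vectors, sketch $A$ on each pair of buckets and each $a_u$, $u\in T$, on each bucket. After the pass, discard the buckets meeting $Q$. Linearity gives a sketch of $M$ restricted to the remaining vertices.

Each entry outside the rows and columns of $Q$ is lost with probability at most $\varepsilon/10$. So with probability at least $0.9$, at most an $\varepsilon$ fraction of the squared norm is lost. Take the median of $\lambda$ independent repetitions and rescale. ∎

For $v\in Q$, put $f_{v,i}=|N[v]\cap K_i|/|K_i|$ and $b_{v,i}=A_{v,u_i}$.

**Claim 4.4.** *W.h.p., for every $v\in Q$,*
$$\varphi(f_v)-2\gamma n'\le\varphi_v\le(d_2/d_k)\big(\varphi(f_v)+8\gamma n'\big).$$

*Proof.* For $v'\in K_i$ we have $M_{vv'}=A_{vv'}-b_{v,i}$. All entries of $M$ have magnitude at most $k$, and $0\le d_i-|K_i|\le q$. Therefore
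$$\langle M,\mathbf 1_{\{v\}}a_{u_i}^\top\rangle=d_i(f_{v,i}-b_{v,i})\pm2kq.$$
Step 3 ensures $\|M\|^2\le20k^2qn'$ and $d_i\ge n'/(2r)$. Proposition 2.2 and (5) then give
$$\|y_v-(f_v-b_v)\|_\infty\le\gamma.$$

Since $\sum_id_i\le2n'$, the function $\varphi$ is $2n'$-Lipschitz in the $\ell_\infty$ norm. The choice $b=b_v$ yields a candidate within $\gamma$ of $f_v$, which proves the lower bound.

Now let $f'$ be the candidate arising from any $b$. Then $\|(f'-b)-(f_v-b_v)\|_\infty\le2\gamma$. Let $I$ be the set of coordinates where $(b_v,b)=(1,0)$, and $J$ the set where $(b_v,b)=(0,1)$. Both vectors have $j_v$ ones, so $|I|=|J|$.

On $I$ we have $f'_i+(1-f_{v,i})\le2\gamma$, and the symmetric inequality holds on $J$. Elsewhere $|f'_i-f_{v,i}|\le2\gamma$. Thus moving each of $f_v,f'$ by at most $2\gamma$ produces a pair to which Lemma 4.1 applies. This proves the upper bound. ∎

*Proof of Lemma 4.2.* Let $F=\mathsf{cost}_0+\sum_{v\in Q}\varphi(f_v)$. Attaching each $v\in Q$ to its best $K_i$ gives a $k$-clustering of cost at most $F+|Q|^2\le F+\gamma n'|Q|$. Claims 4.3 and 4.4 therefore imply soundness.

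Now let $\mathcal P$ be the clustering in the lemma. Define $\nu$ and marked vertices as in Claim 3.7. With probability at least $0.97$, all of the following hold:

- $\nu\le200m\Delta/n'\le q$, by Markov's inequality.
- No disagreement of $\mathcal P$ lies inside $T$; the expected number is at most $m^2L/n'\le0.01$.
- $T$ meets every cluster, and every set $N[v]\triangle N[w]$ of size at least $n'/(40r)$.

The cliques $U_i$ are then the sets $T\cap C_i$ for $C_i\in\mathcal P$, and $K_i$ contains the unmarked vertices of $C_i$. Consequently $|Q|\le\nu$, $|K_i|\ge n'/(2r)$, and $d_i=|C_i|\pm\nu=(1\pm\varepsilon)|C_i|$. Also $\mathsf{cost}_0\le\Delta+qn'\le2qn'$, so $\|M\|^2\le(4+2k^2)qn'$. All checks therefore pass w.h.p.

Each $K_i$ is tight, so no optimal $k$-clustering splits it. Joining two of them costs at least $(n'/2r)^2-\Delta>\Delta$, so no optimal $k$-clustering joins them. Its $k$ clusters thus contain one $K_i$ each, which gives $F\le\mathsf{OPT}_k(H)+kq|Q|$.

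Finally, $kq|Q|\le\gamma n'|Q|\le\varepsilon\Delta$ and $\mathsf{OPT}_k(H)\le\Delta$. Claims 4.3 and 4.4 now give the required bound. ∎

**Finalizing the proof of Theorem 2.** The promised clustering $\mathcal P$ is $r$-coarse. Run Algorithm 1 with $\sigma=r$, using Lemma 4.2 with parameters $2r$ and $L=400\Lambda/\varepsilon$, and with $n_0\ge2r\Lambda$. Here $\Gamma=2\,\mathsf{OPT}_k(G)$.

At the rate supplied by Lemma 3.2, a sample satisfying items 1 to 3 is either solved exactly, or satisfies Lemma 4.2 with
$$n'_2/n'_k\le(1+O(\varepsilon))n_2/n_k\qquad\text{and}\qquad\Delta\le100p^2\Gamma.$$
So w.h.p. the output lies between $(1-2\varepsilon)\mathsf{OPT}_k$ and $(1+O(\varepsilon))(n_2/n_k)\mathsf{OPT}_k$. Divide by $1-2\varepsilon$ and rescale $\varepsilon$. ∎

## 5 A Lower Bound for Multiple Passes

We next show that the space bounds of Result 1 cannot be improved by more than polylogarithmic factors.

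**Theorem 3.** *Let $\alpha\ge1$, and let $k\ge3$ and $s\ge1$ be integers with $ks\le n/3$. Suppose a $P$-pass algorithm gives an $\alpha$-approximation of $\mathsf{OPT}$ with probability at least $2/3$ whenever every optimal clustering has at most $k$ clusters, each of size at least $s$. On positive insertion-only streams, it needs*
$$\Omega\big(\min\{\sqrt{nk},\,n/s\}/(\alpha P)\big)$$
*bits. On labeled insertion-only streams, the same bound holds with $\sqrt n$ in place of $\sqrt{nk}$.*

Under this promise $\mathsf{OPT}=\mathsf{OPT}_{k'}$ for every $k'\ge k$. So the theorem also applies to $\mathsf{OPT}_{k'}$, including $k'>n/3$.

*Proof.* Let $w=\lfloor\min\{\sqrt{nk},n/s\}/(1000\alpha)\rfloor$. We may assume $w\ge1$, so that $s,w\le n/1000$. Alice and Bob hold subsets $X,Y$ of a $w$-element set $W$, with $|X\cap Y|\le1$.

**The construction.** Split $W$ as evenly as possible into $k-2$ parts, and add $s$ new vertices to each part. Call the resulting sets *blocks*. The largest block size $g$ satisfies
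$$g\le n/500\qquad\text{and}\qquad wg\le w(s+1+3w/k)\le n/(400\alpha).$$
Split the remaining vertices into sets $X_0,Y_0$, each of size at least $n/4$. The $(+)$ graph is the union of cliques on the blocks, on $X_0\cup X$, and on $Y_0\cup Y$.

Alice streams the block edges and the rest of her clique. Bob streams the rest of his. No edge is repeated, since $|X\cap Y|\le1$.

**The gap.** If $X\cap Y=\emptyset$, use $X_0\cup X$, $Y_0\cup Y$ and the remainders of the blocks as clusters. Only block edges touching $W$ are violated, so $\mathsf{OPT}\le wg$.

If $v\in X\cap Y$, match $X_0$ to $Y_0$. Together with $v$, the matched pairs form at least $n/4$ edge-disjoint triangles with exactly one $(-)$ edge. Each forces a disagreement, so $\mathsf{OPT}\ge n/4$. An $\alpha$-approximation distinguishes the two cases.

**The promise.** Consider $X_0\cup(X\setminus Y)$, $Y_0\cup(Y\setminus X)$, and the blocks with $X\cup Y$ removed. These $k$ sets have size at least $s$, and they are tight. Indeed, neighborhoods within each of the first two differ in at most $2(g+w)\le n/80$ vertices, and within each other set they coincide. By Lemma 3.4, no optimal clustering splits any of these sets.

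They cover every vertex except a possible $v\in X\cap Y$. Suppose $v$ is a singleton in an optimal clustering, and let $C$ be the cluster containing $X_0$. No vertex of a block remainder lies in $C$, since it has fewer than $g$ neighbors and would be better off alone. Thus $v$ is adjacent to all but at most $w$ vertices of $C$. Moving it there lowers the cost, a contradiction. Every optimal cluster therefore contains one of the $k$ sets, as promised.

Simulating the algorithm costs $O(P)$ memory states of communication, so Proposition 2.5 gives the first bound.

**Labeled streams.** Define $w$ with $\sqrt n$ in place of $\sqrt{nk}$. Label a pair inside $W$ positive only if it lies in a block. Alice now determines the labels on $X_0\times W$, Bob determines those on $Y_0\times W$, and all other labels are fixed. The cost in the disjoint case grows by at most $w^2\le n/(10^6\alpha)$. The rest of the proof is unchanged. ∎

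## 6 A Lower Bound for a Single Pass

Finally, we show that the ratio in Theorem 2 is optimal.

**Theorem 4.** *Let $k\ge3$, and let $n_1\ge\dots\ge n_k\ge2$ sum to $n$. Any single-pass algorithm that approximates $\mathsf{OPT}$ within a ratio $\alpha<n_2/n_k$, with probability at least $2/3$, needs $\Omega(n_k)$ bits. This holds in all three stream models, even if an optimal clustering is promised to have exactly $k$ clusters with sizes within one of $n_1,\dots,n_k$.*

*Proof.* We reduce from INDEX on $n_k$ bits. Fix a set $C_1$ of size $n_1$, and fix $n_k$ disjoint pairs $(v_i,v'_i)$ outside it. Alice partitions $V\setminus C_1$ into sets $C_2,\dots,C_k$ of the prescribed sizes. Her $i$th bit decides which of $v_i,v'_i$ lies in $C_2$ and which lies in $C_k$. She streams all pairs outside $C_1$, labeled consistently with her partition.

Bob has an index $i$ and streams all remaining pairs. He makes $C_1\cup\{v_i\}$ a $(+)$ clique and labels his other pairs $(-)$.

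Suppose $v_i\in C_j$. Moving $v_i$ to $C_1$ gives a clustering of cost $n_j-1$. Matching $C_j\setminus\{v_i\}$ into $C_1$ gives $n_j-1$ edge-disjoint triangles through $v_i$, each with exactly one $(-)$ edge. So this clustering is optimal, and the promise holds.

Thus $\mathsf{OPT}$ is $n_2-1$ or $n_k-1$, according to Alice's bit. Since $\alpha(n_k-1)<n_2-1$, Bob recovers the bit, and Proposition 2.5 applies. ∎

Taking $k=3$, $n_3=\lfloor n/(4\alpha)\rfloor$, and $n_1,n_2$ as equal as possible gives an $\Omega(n/\alpha)$ bound for single-pass $\alpha$-approximation of $\mathsf{OPT}_{k'}$, for every $k'\ge3$.

## A Proof of Lemma 3.1

We prove the inequality with $O(\varepsilon)$ in place of $\varepsilon$ and with additive term $O^*(n/p)$, using $O^*(\sigma)$-wise independence. Rescaling $\varepsilon$ and choosing $\Lambda$ large enough then gives the lemma.

Write $D=D_{\mathcal P}$ and $\Delta=\mathsf{cost}(\mathcal P)$. Let $\omega_v=1/p$ for $v\in S$ and $\omega_v=0$ otherwise, and put $\omega(U)=\sum_{v\in U}\omega_v$. By Proposition 2.1, w.h.p.
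$$\omega(V)\le2n,\qquad\big|\omega(D(v))-|D(v)|\big|\le\varepsilon^2|D(v)|+\frac{3\lambda}{\varepsilon^2p}\quad\text{for all }v. \tag{6}$$

Consider labelings $X:V\to[k]$ and $Y:S\to[k]$. Identify $X$ with the set of pairs $(v,X(v))$. Identify $Y$ with the multiset containing $1/p$ copies of each $(v,Y(v))$. Their multiset union $Z=X+Y$ has at most $3n$ elements.

For $U\subseteq V$ and $j\in[k]$, let $\mathrm{Err}(U,j)$ consist of the elements $(u,j')$ of $Z$ for which exactly one of $u\in U$ and $j'=j$ holds. Define
$$\ell(U,j)=|\mathrm{Err}(U,j)|,\qquad\psi_v=\min_j\ell(N[v],j).$$
So $\psi_v$ is the cost of the best label for $v$ against $Z$. We first show that the sample does not substantially underestimate these costs, whatever $Z$ is.

**Claim A.1.** *W.h.p., simultaneously for all $X$ and $Y$,*
$$\sum_v\omega_v\psi_v\ge(1-7\varepsilon)\sum_v\psi_v-2\varepsilon\Delta-O^*(n/p).$$

*Proof.* Put $t_0=\lceil3\lambda/(\varepsilon^3p)\rceil$ and $\tau=\varepsilon n/(20\sigma)$. For $t>\tau$, let $W_t=\emptyset$. For $t\le\tau$, let $W_t$ consist of the vertices in small clusters of $\mathcal P$ and the vertices with $|D(v)|>t/\varepsilon$. Summing over positive integers $t$,
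$$\sum_t|W_t|\le\sigma\tau+\varepsilon\sum_v|D(v)|\le n+2\varepsilon\Delta. \tag{7}$$

For each integer $t\in[t_0,3n]$, we construct a family $\mathcal F_t$ of vertex sets that does not depend on $S$ and satisfies $\log|\mathcal F_t|=O^*(\min\{\sigma,n/t\})$. Whenever (6) holds, every $Z$ will have some $F\in\mathcal F_t$ with
$$\{v:\psi_v\ge(1+6\varepsilon)t\}\setminus W_t\ \subseteq\ F\ \subseteq\ \{v:\psi_v\ge t\}. \tag{8}$$
In each of two cases, we give a short description from which $F$ can be decoded using $G$ and $\mathcal P$. The family consists of the decodings of all possible descriptions.

*Case 1: $t>\tau$.* Draw $\lceil3n\lambda/(\varepsilon^2t)\rceil$ elements of $Z$ uniformly with replacement, and estimate every $\ell(N[v],j)$ by scaling. By the Chernoff bound, some outcome has error at most $\varepsilon\max\{\ell(N[v],j),t\}$ for all $v,j$. Let $F$ contain the vertices whose estimates are all at least $(1+\varepsilon)t$. Then (8) holds.

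The draws and $|Z|$ describe $F$ in $O^*(n/t)$ bits. This meets the required bound, since $n/t\le20\sigma/\varepsilon$.

*Case 2: $t\le\tau$.* Let $v\notin W_t$ lie in the large cluster $C$. Since $N[v]=C\triangle D(v)$,
$$\ell(N[v],j)=|D(v)|+\omega(D(v))+\sum_{(u,j')\in\mathrm{Err}(C,j)}\big(1-2\cdot\mathbf 1[u\in D(v)]\big). \tag{9}$$
By (6), the first two terms sum to $2|D(v)|\pm2\varepsilon t$, which is at most $3t/\varepsilon$.

Call $j$ *close* to $C$ if $\ell(C,j)\le5t/\varepsilon$. A label that is not close has $\ell(N[v],j)\ge t$. At most one label is close, because distinct labels satisfy
$$\ell(C,j)+\ell(C,j')\ge|C|\ge20t/\varepsilon.$$

If $C$ has a close label $j$, record $\ell(C,j)$. If this number is nonzero, also record $\lceil\lambda/\varepsilon^4\rceil$ uniform draws from $\mathrm{Err}(C,j)$. By Hoeffding's bound, some outcome estimates the last sum in (9) within $\varepsilon t$ for all $v$. Adding $2|D(v)|$ then estimates $\ell(N[v],j)$ within $3\varepsilon t$.

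Let $F$ contain each $v\notin W_t$ whose cluster has no close label, or whose estimate is at least $(1+3\varepsilon)t$. Then (8) holds. There are at most $\sigma\le n/t$ large clusters, so the description has $O^*(\sigma)$ bits, as required.

Now apply Proposition 2.1 with an even $a=\Theta(\log|\mathcal F_t|+\lambda)=O^*(\sigma)$, and take a union bound. W.h.p., for every $t$ and $F\in\mathcal F_t$,
$$\omega(F)\ge(1-\varepsilon)|F|-O^*(n/(pt)).$$
Using (8) and summing over $t$,
$$\sum_v\omega_v\psi_v\ge\sum_{t=t_0}^{3n}\omega(\{v:\psi_v\ge t\})\ge(1-\varepsilon)\sum_v\Big(\frac{\psi_v}{1+6\varepsilon}-t_0\Big)-\sum_t|W_t|-O^*(n/p).$$
The claim follows from (7). ∎

For multisets of labeled vertices, let $B(Z_1,Z_2)$ count the pairs $(u,i)\in Z_1$, $(v,j)\in Z_2$ with $A_{uv}\ne\mathbf 1[i=j]$. This form is symmetric, nonnegative and additive in each argument.

Let $Y$ be an optimal labeling of $G[S]$, so that $B(Y,Y)=2p^{-2}\mathsf{OPT}_k(G[S])$. Choose $X$ to minimize $B(X+Y,X+Y)$.

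**Claim A.2.** *W.h.p., $B(X,Y)=O\big(B(Y,Y)+\mathsf{OPT}_k(G)+\lambda n/p\big)$.*

*Proof.* Fix an optimal $k$-clustering $O_1,\dots,O_k$ of $G$, allowing empty parts, with disagreement sets $D^*(v)$. Proposition 2.1 gives, w.h.p. for all $i$ and $v$,
$$|O_i|\le2\omega(O_i)+O(\lambda/p),\qquad\omega(D^*(v))\le2|D^*(v)|+O(\lambda/p),$$
$$\sum_v\omega_v|D^*(v)|\le4\,\mathsf{OPT}_k(G)+O(\lambda n/p).$$

Let $Y_1,\dots,Y_k$ be the parts of $Y$, and put $d(i,j)=\omega(O_i\triangle Y_j)$. For $v\in O_i\cap Y_j$, apply the triangle inequality through $N[v]$. This gives
$$\Psi:=\sum_{i,j}\omega(O_i\cap Y_j)\,d(i,j)\le B(Y,Y)+\sum_v\omega_v\,\omega(D^*(v))\le B(Y,Y)+8\,\mathsf{OPT}_k(G)+O(\lambda n/p).$$

Match $i$ with $j$ if $\omega(O_i\cap Y_j)>\frac12\max\{\omega(O_i),\omega(Y_j)\}$. This defines a partial matching, and the sum of $\omega(O_i)d(i,j)$ over matched pairs is at most $2\Psi$.

Every other pair has $d(i,j)\ge\frac12\max\{\omega(O_i),\omega(Y_j)\}$. Hence the sum of $\omega(O_i)^2$ over unmatched $i$ is at most $2\Psi$, and so is the sum of $\omega(Y_j)^2$ over unmatched $j$. Extend the matching arbitrarily to a permutation $\pi$. Each added pair satisfies $\omega(O_i)d(i,j)\le\frac32\omega(O_i)^2+\frac12\omega(Y_j)^2$. Therefore
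$$\sum_i\omega(O_i)\,d(i,\pi(i))\le6\Psi.$$

Let $X'$ give the label $\pi(i)$ to $O_i$. Since $\sum_id(i,\pi(i))\le2\omega(V)\le4n$,
$$B(X',Y)\le\sum_v\omega(D^*(v))+\sum_i|O_i|\,d(i,\pi(i))\le4\,\mathsf{OPT}_k(G)+12\Psi+O(\lambda n/p).$$
By the choice of $X$, we have $B(X,Y)\le\frac12B(X',X')+B(X',Y)$. As $B(X',X')=2\,\mathsf{OPT}_k(G)$, the claim follows. ∎

**Finalizing the proof of Lemma 3.1.** Take $Z=X+Y$ for the labelings just chosen. Changing $X(v)$ to a different label $j$ changes $B(Z,Z)$ by
$$2\big(\ell(N[v],j)-1-\ell(N[v],X(v))\big).$$
By minimality this is nonnegative, so $X(v)$ attains $\psi_v$. Hence
$$\sum_v\psi_v=B(X,X)+B(X,Y),\qquad\sum_v\omega_v\psi_v\le B(Y,Y)+B(X,Y).$$
Substituting into Claim A.1 gives
$$(1-7\varepsilon)B(X,X)\le B(Y,Y)+7\varepsilon B(X,Y)+2\varepsilon\Delta+O^*(n/p).$$
Now use $B(X,X)\ge2\,\mathsf{OPT}_k(G)$ and Claim A.2, and rearrange:
$$\mathsf{OPT}_k(G)\le(1+O(\varepsilon))p^{-2}\,\mathsf{OPT}_k(G[S])+O(\varepsilon)\Delta+O^*(n/p).\qquad∎$$
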